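# Replica symmetric or fully broken: the equilibrium phases of the Boolean SK model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boolean SK model is the Sherrington–Kirkpatrick spin glass with spins in $\{0,1\}$. Albanese and Alessandrelli computed its replica symmetric and one-step broken pressures, together with an instability line, and suggested that the exact solution requires further steps. We classify its equilibrium phases at every positive temperature and every real external field. A phase is replica symmetric exactly when the de Almeida–Thouless condition holds at its density. Otherwise its Parisi measure is supported on a whole interval, and no finite number of breaking steps is exact. The main new step shows that every equilibrium phase of density at most $1/4$ is replica symmetric. Above that density we use moment inequalities from recent preprints of Lopatto. We also prove that the density jumps at a negative field whenever $\beta^2\ge120$, and that in nonnegative field the phase is unique and is fully broken at all sufficiently low temperatures.

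---

The mean-field theory of spin glasses began with the model of Sherrington and Kirkpatrick (SK) [1]. De Almeida and Thouless (AT) [2] located the instability of its replica symmetric (RS) solution, and Parisi replaced that solution by a hierarchy of replica symmetry breaking (RSB) steps. Guerra [3] and Talagrand [4] proved Parisi's formula, and Panchenko [5] extended it to general bounded spins. Auffinger and Chen [6] showed that the optimal order parameter, the Parisi measure, is unique. For Ising spins its shape has recently been found by Lopatto: replica symmetry holds up to the AT line [7], and beyond the line the support is an interval, both in zero field [8] and in positive field [9].

Less is known for Boolean spins. Albanese and Alessandrelli [10] proved that the pressure has a thermodynamic limit, and derived RS and 1RSB expressions and an AT line. They left open where the RS expression is exact and what replaces it. The Ising answer does not transfer automatically, because the density of occupied sites is a further order parameter. At a fixed small density, Erba, Krzakala, Pérez and Zdeborová [11] predict 1RSB phases, which the Ising SK model does not have. Gamarnik, Jagannath and Sen [12] prove an overlap gap in the related problem of sparse submatrix recovery.

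Here we answer both questions for all temperatures and fields. After recalling the variational formula, we show that the AT condition is exact for every equilibrium phase, and that its failure forces full RSB. In particular, 1RSB phases are never equilibrium phases when the density is free to vary. The proofs are in the Supplementary Material.

The Hamiltonian is
$$
\mathcal H_N(s)=-\frac1{2\sqrt N}\sum_{i,j=1}^N J_{ij}s_is_j-H\sum_{i=1}^N s_i,\qquad s\in\{0,1\}^N,
$$
with independent standard Gaussian $J_{ij}$. The quenched pressure is
$$A(\beta,H)=\lim_{N\to\infty}\frac1N\mathbb E\log\sum_s e^{-\beta\mathcal H_N(s)}.$$
Throughout,
$$
\kappa=\beta^2/2,\qquad h=\beta H,\qquad \psi(x)=(1+e^{-x})^{-1},
$$
and $Z$ is a standard Gaussian variable with density $\varphi$.

For a probability measure $\mu$ on $[0,1]$, put $m(t)=\mu([0,t/\kappa])$ and let $P=P_\mu$ solve
$$
P_t+\tfrac12P_{xx}-\tfrac12m(t)P_x(1-P_x)=0,\qquad P(\kappa,x)=\log(1+e^x).\tag{1}
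$$
For $M\in(0,1)$ and $\lambda\in\mathbb R$ define
$$
\mathcal P_M(\lambda,\mu)=P_\mu(0,\lambda)-\lambda M+\frac\kappa4\int(M-q)^2\,\mu(dq).\tag{2}
$$
Let $F(M)$ be the limiting zero-field pressure restricted to configurations of density $N^{-1}\sum_i s_i\to M$. Panchenko's theorem [5] takes the form (see S1)
$$
F(M)=\min_{\lambda,\mu}\mathcal P_M(\lambda,\mu),\qquad A(\beta,H)=\max_{0\le M\le1}\{F(M)+hM\}.\tag{3}
$$
The minimizer $(\lambda_M,\mu_M)$ is unique. We call a maximizer $M$ in (3) an *equilibrium density*, and $\mu_M$ its *Parisi measure*.

The RS ansatz is $\mu=\delta_q$. At density $M$ its self-consistency equations are
$$
M=\mathbb E\,\psi(\lambda+\sqrt{\kappa q}\,Z),\qquad q=\mathbb E\,\psi(\lambda+\sqrt{\kappa q}\,Z)^2,\tag{4}
$$
and the AT condition is
$$
\kappa\,\mathbb E\,\psi'(\lambda+\sqrt{\kappa q}\,Z)^2\le1.\tag{5}
$$
Stationarity in $M$ adds the relation
$$
\lambda=h+\tfrac\kappa2(M-q).\tag{6}
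$$
With $2g=\lambda+\sqrt{\kappa q}\,Z$, equations (4) and (6) are those of [10], and (5) reads $\frac{\beta^2}{32}\mathbb E\,\mathrm{sech}^4g\le1$. The RS pressure of [10] is
$$
A^{(RS)}=\mathbb E\log\big(1+e^{\lambda+\sqrt{\kappa q}Z}\big)-\tfrac\kappa4(M^2-q^2).
$$
More generally, the $K$-step pressure is obtained from (3) by allowing only measures with at most $K+1$ atoms.

**Theorem 1.** *Let $\beta>0$ and $H\in\mathbb R$, and let $M$ be any equilibrium density.*

*(a) If (4) has a solution $(\lambda,q)$ satisfying (5), then $\mu_M=\delta_q$, relation (6) holds, and $A=A^{(RS)}$.*

*(b) Otherwise $M>1/4$ and $\beta^2>120$. The support of $\mu_M$ is an interval $[q_-,q_+]$ with $0<q_-<q_+<M$, and $\mu_M$ has a smooth density on $(q_-,q_+)$. For every finite $K$, the $K$-step pressure is strictly larger than $A$.*

The next result describes where the two kinds of phase occur.

**Theorem 2.** *(a) Let $\beta^2\ge120$. For no $H$ does an equilibrium density lie in $\big(\frac{27}{2\beta^2},\frac14\big]$. At some $H_c(\beta)<0$ there are equilibrium densities on both sides of this interval, so $A(\beta,\cdot)$ is not differentiable at $H_c(\beta)$.*

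*(b) Let $H\ge0$ and $\beta>0$. The equilibrium density is unique and exceeds $1/2$. The phase is RS if and only if the system (4), (6) has a solution $(M,q,\lambda)$ satisfying (5).*

*(c) For each $H$ there is $\beta_1(H)<\infty$ such that, for $\beta>\beta_1(H)$, every equilibrium density above $1/4$ falls under Theorem 1(b). In particular, the model is fully broken at low temperature for every $H\ge0$.*

## Discussions

Theorem 1 turns the instability line of [10] into an exact criterion. Together with Theorem 2(c), it confirms the full RSB scenario suggested there. The absence of a phase transition reported in [10] concerned the RS overlap at $H=0$. The Parisi measure does change type as the temperature is lowered at $H=0$, and in negative field there is also a first-order transition.

The density $1/4$ enters for a structural reason. In Ising variables, the stationarity conditions at density $M$ are those of an SK model in a Gaussian field with variance proportional to $4M-1$. For $M\ge1/4$, a short change of variables therefore makes the inequalities of [8, 9] applicable, and we claim no novelty for those inequalities. For $M<1/4$ the variance would be negative, and their hypothesis is no longer available.

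The new argument treats this range. A lower bound on the slope of $F$ shows that a dilute phase cold enough to break replica symmetry has less pressure than a gas of independent spins. The constants matter, since the margin at $M=1/4$ is small. Every decimal inequality below reduces to values of elementary functions and of the normal distribution at the stated points.

We do not prove that the AT condition changes sign only once as $\beta$ grows, nor that there is only one first-order transition in negative field. Our statements concern the pressure and the Parisi measure, and not the finite-volume overlap distribution.

## Supplementary Material

### S1. The variational problem

Write $p=P_x$ and $C=P_{xx}$. Let
$$
dX_t=m(t)\big(p(t,X_t)-\tfrac12\big)dt+dW_t,\qquad X_0=\lambda,\qquad \Gamma(t)=\mathbb E\,p(t,X_t)^2.
$$
Inside expectations, $p$, $C$ and their derivatives are evaluated at $(t,X_t)$.

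The substitution
$$
P(t,x)=U(t/4,x/2)+\tfrac x2+\log2-\tfrac18\int_t^\kappa m\tag{7}
$$
turns (1) into the Ising Parisi equation $U_\tau+\frac12(U_{yy}+mU_y^2)=0$ with terminal value $\log\cosh y$. We can therefore use the following standard facts, collected in [9, Lemmas 2.1 and 3.1].

- The function $p-\frac12$ is odd in $x$, $0<C\le p(1-p)$, and $|\partial_x^kC|\le K_kC$. All spatial derivatives depend continuously on $\mu$.
- The process $p(t,X_t)$ is a martingale, and
$$
(\mathbb EC)'=-m\,\mathbb EC^2,\qquad \Gamma'=\mathbb EC^2,\qquad \Gamma''=\mathbb E(C_x^2-2mC^3).\tag{8}
$$
The first and last identities hold almost everywhere.
- The expectation of any polynomial in the spatial derivatives of $P$ is Lipschitz in $t$. Its derivative is $e_0+me_1$, where $e_0,e_1$ are expectations of the same kind.

Above the support of $\mu$ we have $P=\log(1+e^x)$. Below the support, (1) is the backward heat equation.

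Theorems 1 and 2 of [5], for the covariance $\xi(q)=\kappa q^2/2$, give the second formula in (3) and
$$
F(M)=\inf_{\lambda,\ \mu\text{ on }[0,M]}\Big\{\Phi(0,\lambda)-\lambda M-\frac1{2\kappa}\int_0^{\kappa M}t\,m(t)\,dt\Big\}.
$$
Here $\Phi_t+\frac12(\Phi_{xx}+m\Phi_x^2)=0$ and $\Phi(\kappa M,x)=\log(1+e^x)$. Since $\Phi(t,x)=P\big(t,x+\frac12\int_t^{\kappa M}m\big)$, a shift of $\lambda$ turns this functional into (2).

By (7) and the joint strict convexity of $U$ in $(\mu,y)$ [6, Theorem 4], $\mathcal P_M$ is strictly convex. It is coercive in $\lambda$, so it has a unique minimizer among all measures on $[0,1]$.

When $p(0,\lambda)=M$, its derivative in the direction $\tilde\mu-\mu$ is
$$\frac12\int_0^\kappa(\tilde m-m)(\Gamma-t/\kappa)\,dt;$$
see [13] or [9, Lemma 2.2]. Hence $(\lambda,\mu)$ is the minimizer exactly when
$$
p(0,\lambda)=M\quad\text{and}\quad \operatorname{supp}\mu\subset\operatorname*{argmin}_q\int_{\kappa q}^\kappa\big(\Gamma(t)-t/\kappa\big)dt.\tag{9}
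$$
Since $M^2\le\Gamma<M$, the support of the minimizer lies in $(0,M)$. This proves the first formula in (3). At each point $q$ of the support,
$$
\Gamma(\kappa q)=q,\qquad \kappa\Gamma'(\kappa q)\le1.\tag{10}
$$

At the minimizer put $\chi=C(0,\lambda)$. Integrating the first identity in (8) and using (10) gives $\chi=M-\int q\,d\mu$. The minimizer is continuous in $M$ by uniqueness and compactness. The envelope theorem then shows that $F\in C^1(0,1)$, with
$$
F'(M)=-\lambda+\tfrac\kappa2\chi.\tag{11}
$$

Let $t_0=\kappa\min\operatorname{supp}\mu$, so that $X_{t_0}=\lambda+\sqrt{t_0}Z$. The first two terms of the Hermite expansion of $p(t_0,X_{t_0})$ give
$$
t_0/\kappa\ge M^2+t_0\chi^2.\tag{12}
$$

Finally, let $S(M)=-M\log M-(1-M)\log(1-M)$. Jensen's inequality, together with $\sum_i a_i\le(\sum_i a_i^\theta)^{1/\theta}$, gives
$$
S(M)\le F(M)\le\frac{S(M)}\theta+\frac{\theta\kappa M^2}4\qquad(0<\theta\le1).\tag{13}
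$$
Thus $F$ is continuous on $[0,1]$ and vanishes at the endpoints. Every equilibrium density lies in $(0,1)$ and satisfies
$$
h=-F'(M),\qquad F(M)+hM=A\ge\log(1+e^h)>0.\tag{14}
$$

### S2. The shape of the profile

**Lemma 1.** *For every $\mu$ and $t$, the function $C(t,\cdot)$ is even and log-concave. The function $\log\frac{p}{1-p}$ is convex on $x\ge0$.*

*Proof.* We follow the maximum principle method of [8, Section 3]; related bounds appear in [9, Section 3]. By continuity, we may assume that $\mu$ is finitely supported with an atom at $0$. Put
$$z=-\frac{C_x}{2C},\qquad a=z_x,\qquad c=mC.$$
By [8, Proposition 3.1], $z\ge0$ and $a\ge c$ for $x\ge0$. This gives log-concavity.

Between atoms, set $\mathcal D=-\partial_t-\frac12\partial_x^2+\big(2z-m(p-\frac12)\big)\partial_x$. Differentiating (1) gives
$$
\mathcal Dz=2cz,\qquad \mathcal Da=3ca-2a^2-4cz^2,\qquad \mathcal D(z^2+a)=3a(c-a).
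$$
Therefore $\Upsilon=(z^2+a)_x$ satisfies
$$
\mathcal D\Upsilon+(8a-4c)\Upsilon=12za(a-c)\ge0\qquad(x\ge0).
$$
The coefficients and $\Upsilon$ are bounded. Moreover, $\Upsilon$ is continuous across atoms and vanishes at $x=0$ and at $t=\kappa$. The maximum principle gives $\Upsilon\ge0$ for $x\ge0$.

Now regard $C$ as a function of $v=p-\frac12\in[0,\frac12)$. Then $C_v=-2z$ and $-C_{vv}=2a/C$. The latter is nondecreasing, because $(a/C)_x=\Upsilon/C$. Hence $C_v/v$ is nonincreasing, which means that $C$ is concave in $v^2$.

Since $C\to0$ as $v^2\to1/4$, the ratio $C/(\frac14-v^2)$ is nondecreasing. This ratio is $\partial_x\log\frac p{1-p}$. ∎

**Lemma 2.** *Suppose that $m=0$ on $[0,t_0)$. Let $v,x_*>0$ and $G(y)=\mathbb E\,\psi(y+\sqrt vZ)$, and define $x$ by $p(0,x)=G(x_*)$. If $x^2/t_0\le x_*^2/v$, then*
$$xC(0,x)\ge x_*G'(x_*).$$

*Proof.* Let $k=x/x_*$, so that $k^2v\le t_0$. With $\tilde p(w)=p(k^2v,kw)$ we have $p(0,ky)=\mathbb E\,\tilde p(y+\sqrt vZ)$.

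The function $\tilde p-\psi$ is odd. By Lemma 1 it changes sign at most once on $(0,\infty)$, and only from negative to positive. For $y>0$,
$$
p(0,ky)-G(y)=\int_0^\infty(\tilde p-\psi)(w)K(y,w)\,dw,
$$
where $K(y,w)$ is a positive constant times $e^{-(y^2+w^2)/2v}\sinh(yw/v)$.

The integral vanishes at $y=x_*$, and $\partial_y\log K$ is increasing in $w$. The derivative of the integral at $x_*$ is therefore nonnegative. This says that $kC(0,x)\ge G'(x_*)$. ∎

### S3. Replica symmetry at fixed density

**Proposition 3.** *Equations (4) have a solution for every $M\in(0,1)$. Any solution satisfies (5), and $(\lambda,\delta_q)$ minimizes $\mathcal P_M$, in each of the following cases:*

1. *$\kappa M\le27/4$;*
2. *$\kappa\le60$;*
3. *$M\ge1/4$ and the solution is assumed to satisfy (5).*

*Proof.* The first equation in (4) determines $\lambda$ continuously in $q$. The second then has a solution by the intermediate value theorem.

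Take $\mu=\delta_q$, and put $v=\kappa q$ and $\chi=M-q$. By (9), it suffices to prove that $\kappa\Gamma'\le1$ on $[0,\kappa]$. At $t=v$ this inequality is (5). As in (12),
$$
q\ge M^2+v\chi^2.\tag{15}
$$

In case 1, we have directly $\kappa\Gamma'\le\kappa\,\mathbb E\,p^2(1-p)^2\le\frac4{27}\kappa M\le1$.

*Two sufficient conditions.* Assume (5). For $t\le v$, the function $\Gamma'$ is nondecreasing, so $\kappa\Gamma'\le1$ there. We claim that the same bound holds for $t\ge v$ provided that
$$
\kappa\chi\le6\quad\text{or}\quad|\lambda|\le v/2.\tag{16}
$$

For $t\ge v$ we have $C=\psi'$, so $\Gamma''=\mathbb EC^2-6\,\mathbb EC^3$ and $\mathbb EC\le\chi$. Wherever $\Gamma''\ge0$, the Cauchy–Schwarz inequality gives
$$
(\mathbb EC^2)^2\le\mathbb EC\cdot\mathbb EC^3\le\tfrac\chi6\,\mathbb EC^2,
$$
and hence $\Gamma'\le\chi/6$. If $\kappa\chi\le6$, it follows that $\kappa\Gamma'$ cannot rise above $1$.

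For the second alternative we use the argument of [7, Proposition 5.5]. Let $w$ be the symmetrized density of $X_v$ divided by $\cosh(x/2)$, and let $k(x)=\operatorname{sech}^3(x/2)$. If $|\lambda|\le v/2$, both functions are even and decreasing on $(0,\infty)$. The transition kernel of $X$ then gives
$$
16\,\Gamma'(v+r)=e^{-r/8}\int w(x)\,\mathbb E\,k(x+\sqrt rZ)\,dx\le\int wk=16\,\Gamma'(v).
$$
The inequality follows by symmetrization from $(w(x)-w(y))(k(x)-k(y))\ge0$. This proves the claim.

*Case 3.* We verify (16). If $\lambda>v/2$, then $q\ge1/4$, and $\psi'(x)\le\frac12e^{-x/2}$ gives $\chi\le\frac12e^{-v/8}$. Thus
$$\kappa\chi=v\chi/q\le2ve^{-v/8}\le16/e<6.$$

If $\lambda<-v/2$, then $\psi(x)\le\frac12e^{x/2}$ gives $\frac14\le M\le\frac12e^{-v/8}$, so $v<9$. By (15), $q\ge2M\sqrt v\,\chi$. Hence $\kappa\chi\le2\sqrt v<6$.

*Case 2.* Since $M^2=(q+\chi)^2\ge4q\chi$, inequality (15) gives $4\chi+\kappa\chi^2\le1$. If $\kappa\chi>6$, then $\chi<1/10$, which forces $\kappa>60$. So (16) holds, and it remains to prove (5).

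Consider the probability density $\rho(x)=6\,\mathbb E\,\psi'(x+\sqrt vZ)^2$. The identity $(\psi^2)'+(\psi^2)''=6\psi'^2$ gives
$$
q=\int_0^\infty(1-e^{-y})\rho(\lambda-y)\,dy.
$$
Also $(\log\psi'^2)''=-4\psi'\ge-1$. Completing the square in the Gaussian convolution shows that $\rho(x)e^{x^2/2s^2}$ is log-convex, where $s=\sqrt{1+v}$. With $b=s(\log\rho)'(\lambda)$, we obtain
$$
\rho(\lambda-sy)\ge\rho(\lambda)e^{-by-y^2/2}\qquad(y\in\mathbb R).
$$

Put $u=|b|$. Integrating this bound over $\mathbb R$, and then inserting it in the formula for $q$, yields
$$
s\rho(\lambda)\le\varphi(u),\qquad q\ge s\rho(\lambda)I(u,s),
$$
where
$$
I(u,s)=\int_0^\infty e^{-uy-y^2/2}(1-e^{-sy})\,dy=R(u)-R(u+s)
$$
and $R(u)=\mathbb P(Z>u)/\varphi(u)$.

If (5) fails, then $\rho(\lambda)>1/10$ and $q<v\rho(\lambda)/6$. Consequently
$$
1<s<10\varphi(u),\qquad \frac{6s\,I(u,s)}{s^2-1}<1.\tag{17}
$$
The first condition forces $u<1.7$. The ratio in the second is decreasing in $u$. It is also decreasing in $s$, since both $I/s$ and $s^2/(s^2-1)$ are.

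On each interval $[u_0,u_1]$ in the table below, $10\varphi(u)\le\bar s$. The third column uses the continued fraction bound $R(x)\le(x^2+2)/(x^3+3x)$.

| $[u_0,u_1]$ | $\bar s$ | upper bound on $\frac{\bar s^2-1}{6\bar s}+R(u_1+\bar s)$ | lower bound on $R(u_1)$ |
|---|---|---|---|
| $[0,\,0.55]$ | 4.00 | 0.836 | 0.848 |
| $[0.55,\,0.75]$ | 3.43 | 0.751 | 0.752 |
| $[0.75,\,0.90]$ | 3.02 | 0.690 | 0.691 |
| $[0.90,\,1.05]$ | 2.67 | 0.636 | 0.638 |
| $[1.05,\,1.20]$ | 2.30 | 0.578 | 0.592 |
| $[1.20,\,1.40]$ | 1.95 | 0.518 | 0.539 |
| $[1.40,\,1.70]$ | 1.50 | 0.428 | 0.473 |

In every row the ratio in (17) exceeds $1$ at $(u_1,\bar s)$. By monotonicity, (17) is impossible. ∎

### S4. Densities that are never in equilibrium

The main estimate holds at all temperatures and assumes nothing about the Parisi measure.

**Proposition 4.** *For every $\kappa>0$ and $M\in[\frac18,\frac14]$,*
$$F'(M)\ge0.649\sqrt\kappa.$$

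*Proof.* Fix $M$ and its minimizer. For $y\in(0,\frac12)$, define $x_y>0$ by $p(0,x_y)=1-y$, and put $\omega(y)=x_yC(0,x_y)$. Then $\lambda=-x_M$. With $r=x_M/\sqrt\kappa$, formula (11) becomes
$$
\frac{F'(M)}{\sqrt\kappa}=r+\frac{\omega(M)}{2r}\ge\sqrt{2\omega(M)}.\tag{18}
$$
In particular, it suffices to have $\omega(M)\ge0.21061$.

Let $\vartheta=\log\frac{p}{1-p}$ at $t=0$. By Lemma 1, $d(x)=x\vartheta'(x)-\vartheta(x)$ is nonnegative and nondecreasing on $x\ge0$. By definition,
$$
\omega(y)=y(1-y)\Big[\log\frac{1-y}y+d(x_y)\Big].\tag{19}
$$
If $d(x_y)$ is replaced by a nonnegative constant, the right side is concave in $y$. Its value at $y=1/8$ is at least $\frac7{64}\log7>0.2128$. Therefore
$$
\omega(M)\ge\min\{\omega(1/4),\,0.2128\}\ge\tfrac3{16}\log3>0.205.\tag{20}
$$
With $d=0$, the right side of (19) at $y=0.239$ exceeds $0.21064$. This settles the case $M\le0.239$, so assume from now on that $M\ge0.239$.

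*Two comparison profiles.* We apply Lemma 2 at points where a Gaussian tilt simplifies the logistic-normal integral. Such identities are known; see [14]. Let $W=\sqrt vZ$ and $\eta(v)=\mathbb E\tanh^2(W/2)$. Use
$$\mathbb Ef(W-nv)=e^{-n^2v/2}\,\mathbb E\,e^{-nW}f(W)\quad\text{and}\quad e^{-x}\psi=1-\psi.$$
For the function $G$ of Lemma 2, these give
$$
1-G(v)=\tfrac12e^{-v/2},\qquad G'(v)=\tfrac14e^{-v/2}(1+\eta(v)),
$$
$$
1-G(2v)=e^{-3v/2}-\tfrac12e^{-2v},\qquad G'(2v)=1-G(2v)-\tfrac14e^{-2v}(1+\eta(v)).
$$

First take $x_*=v=T:=2\log2$, so that $1-G(x_*)=1/4$. Write $\eta=\eta(T)$ and $\tau=T/4$. The first and third Hermite coefficients of $\tanh(\sqrt\tau Z)$ give
$$
\eta\ge\tau(1-\eta)^2+\tfrac{\tau^3}6\big(\mathbb E\tanh'''(\sqrt\tau Z)\big)^2.
$$
Since $\tanh'''=4\operatorname{sech}^2-6\operatorname{sech}^4$, Jensen's inequality gives
$$-\mathbb E\tanh'''(\sqrt\tau Z)\ge6(1-\eta)^2-4(1-\eta).$$
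If $\eta\le0.2154$, these two bounds imply $\eta\ge0.21334+0.00213>0.2154$, which is absurd. Hence $x_*G'(x_*)=\frac T8(1+\eta)>0.21061$. Lemma 2 yields
$$
x_{1/4}^2\le Tt_0\quad\Longrightarrow\quad\omega(1/4)\ge0.21061.\tag{21}
$$

Next take $v=0.6$ and $x_*=1.2$, so that $y_*:=1-G(x_*)=0.255972\ldots$ Put $Y=0.15Z^2$. The inequality $\tanh^2x\le x^2/(1+\frac23x^2)$ and Cauchy–Schwarz give
$$
\eta(0.6)\le\mathbb EY-\frac23\,\frac{(\mathbb EY^2)^2}{\mathbb EY^2+\frac23\mathbb EY^3}=0.12.
$$
Thus $x_*G'(x_*)\ge0.20596$. If $x_{y_*}^2\le2.4t_0$, then Lemma 2 and (19) give $d(x_{y_*})\ge0.0144$. Since $x_{1/4}>x_{y_*}$ and $d$ is nondecreasing,
$$
x_{y_*}^2\le2.4t_0\quad\Longrightarrow\quad\omega(1/4)\ge0.2086.\tag{22}
$$

*Conclusion.* If $x_{1/4}^2\le Tt_0$, then (18), (20) and (21) finish the proof. Suppose instead that $x_{1/4}^2>Tt_0$.

Rewrite (12) as $t_0(1-\kappa\chi^2)\ge\kappa M^2$. For any $\gamma>0$, it implies
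$$
x_M^2\ge\gamma t_0\quad\Longrightarrow\quad r^2\ge\gamma M^2+\omega(M)^2.\tag{23}
$$
Since $p(0,\cdot)$ is concave on $x\ge0$, we have $x_M\ge(2-4M)x_{1/4}$. We may therefore take $\gamma=T(2-4M)^2$, for which $\gamma M^2\ge0.0863$.

If $x_{y_*}^2\le2.4t_0$, then $\omega(M)\ge0.2086$ by (20) and (22). Thus $r\ge0.3602$ by (23), and
$$
r+\frac{\omega(M)}{2r}\ge0.3602+\frac{0.2086}{0.7204}>0.649.
$$

Otherwise $x_M^2>2.4t_0$. Now (20) and (23), with $\gamma=2.4$, give $r\ge0.42$. Hence
$$r+\frac{\omega(M)}{2r}\ge0.42+\frac{0.205}{0.84}>0.66.\qquad∎$$

**Proposition 5.** *If $\kappa\ge60$ and $M\le1/4$ is an equilibrium density, then $\kappa M\le27/4$.*

*Proof. The range $\frac18\le M\le\frac14$.* We first bound $F(1/4)$ from above with a point mass.

If $L$ is a standard logistic variable, then $\log(1+e^x)=\mathbb E(x+L)_+$. In law, $L=\sqrt V Z'$, where $Z'$ is standard Gaussian, $V\ge0$ is independent of it, and $\mathbb EV=\pi^2/3$ [15]. The function $w\mapsto\mathbb E(\lambda+\sqrt wZ)_+$ has derivative $\varphi(\lambda/\sqrt w)/(2\sqrt w)$. It is therefore concave for $w\ge\lambda^2$.

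Let $u$ be the upper quartile of $Z$, so that $u<0.675$ and $0.3177<\varphi(u)<0.31778$. Put $b=\sqrt\kappa>7.74$ and choose
$$
s=\tfrac b2-0.27,\qquad \lambda=-us,\qquad \kappa q=s^2-\tfrac{\pi^2}3.
$$
Then $\kappa q\ge\lambda^2$. Jensen's inequality in $V$ gives
$$
F(\tfrac14)\le\mathcal P_{1/4}(\lambda,\delta_q)\le s\varphi(u)+\frac{(\kappa/4+\pi^2/3-s^2)^2}{4\kappa}.
$$
With $h_0=-0.649b$, it follows that
$$
F(\tfrac14)+\tfrac{h_0}4\le\epsilon(b):=-0.00336b-0.0857+\tfrac14\Big(0.27+\frac{3.217}b\Big)^2.
$$

Both $\epsilon(b)$ and $\log(1+e^{h_0})$ decrease with $b$. We have
$$\epsilon(7.74)<0.0059,\qquad \epsilon(7.85)<0.0035,\qquad \epsilon(8.1)<0.$$
On the other hand, $\log(1+e^{h_0})$ exceeds $0.0061$ at $b=7.85$ and exceeds $0.005$ at $b=8.1$. Hence, for all $\kappa\ge60$,
$$
F(\tfrac14)+\tfrac{h_0}4<\log(1+e^{h_0}).\tag{24}
$$

Suppose now that $M\in[\frac18,\frac14]$ is an equilibrium density. By (14) and Proposition 4,
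$$h\le h_0\quad\text{and}\quad F(M)\le F(\tfrac14)+h_0(\tfrac14-M).$$
Using (24), then $\psi(h_0)<\frac18\le M$, and finally convexity, we obtain
$$
\begin{aligned}
A=F(M)+hM&<\log(1+e^{h_0})+M(h-h_0)\\
&\le\log(1+e^{h_0})+\psi(h_0)(h-h_0)\\
&\le\log(1+e^h).
\end{aligned}
$$
This contradicts (14).

*The range $M\le\frac18$.* Suppose that $n:=\kappa M>27/4$. Put
$$\ell=\log\frac{1-M}M>1.9,\qquad \theta=\frac{\chi}{M(1-M)}\in(0,1].$$
Lemma 1 gives $-\lambda\ge\ell/\theta$. With $w=\theta\sqrt n$, formula (11) therefore yields
$$
\frac{F'(M)}{\sqrt n}\ge\frac\ell w+\frac7{16}w.
$$

Let $\bar w=\max\{w,\sqrt{27/4}\}$, so that $\bar w\le\sqrt n$. Note that
$$\frac{S(M)}M=\ell-\frac{\log(1-M)}M\le\ell+1.07.$$
Applying (13) with parameter $\bar w/\sqrt n$ gives
$$
\frac{F(M)}{M\sqrt n}\le\frac{\ell+1.07}{\bar w}+\frac{\bar w}4.
$$
Hence, with $\alpha=w/\bar w\le1$,
$$
\frac{\bar w}{\sqrt n}\Big(F'(M)-\frac{F(M)}M\Big)\ge1.9\Big(\frac1\alpha-1\Big)+\bar w^2\Big(\frac{7\alpha}{16}-\frac14\Big)-1.07.
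$$

If $\alpha=1$, the right side is at least $\frac{81}{64}-1.07>0$. If $\alpha<1$, then $\bar w^2=27/4$, and the right side is at least $2\sqrt{1.9\cdot2.95}-4.6575>0$. In both cases $F(M)-MF'(M)<0$, which contradicts (14). ∎

### S5. Connected support at density at least one quarter

We use the following result of Lopatto.

**Crossing inequality.** *Let $m:[0,L]\to[0,1]$ be nondecreasing. Let*
$$U_\tau+\tfrac12(U_{yy}+mU_y^2)=0,\qquad U(L,y)=\log\cosh y,$$
*and let $dY=mU_y\,d\tau+dW$ with deterministic $Y_0\ge0$. Put $Q(\tau)=\mathbb E\,U_y(\tau,Y_\tau)^2$. Suppose that $m$ is constant and positive near $\tau\in(0,L)$. If*
$$Q(\tau)\le\tau Q'(\tau)\quad\text{and}\quad Q''(\tau)=0,$$
*then $Q'''(\tau)>0$.*

For $Y_0>0$ this is [9, Theorem 2.3 with Lemma 2.1]. For $Y_0=0$ it is the crossing property [8, Proposition 5.1], whose inputs, Propositions 3.1 and 4.1 there, hold for arbitrary measures.

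**Proposition 6.** *For $M\in[\frac14,1)$, the support of $\mu_M$ is a point or an interval. In the second case, $\mu_M$ has a smooth density in its interior.*

*Proof.* We adapt the gap argument of [9]. Suppose that $(t_-/\kappa,t_+/\kappa)$ is a gap with both endpoints in the support. Let $n(t)=\Gamma(t)-t\Gamma'(t)$. By (10), $n(t_\pm)\ge0$ and
$$
\int_{t_-}^{t_+}\frac{n(t)}{t^2}\,dt=\frac{\Gamma(t_-)}{t_-}-\frac{\Gamma(t_+)}{t_+}=0.
$$
So $n$ attains a nonpositive minimum at an interior point $t$. Since $n'=-t\Gamma''$, at that point $\Gamma''=0$ and $\Gamma'''\le0$.

Apply the substitution (7) with $\tau=t/4$, reflecting space if $\lambda<0$. Since $U_y=2p-1$ and $\mathbb Ep=M$, we have $Q(\tau)=4\Gamma(t)+1-4M$. Therefore
$$
Q(\tau)-\tau Q'(\tau)=4n(t)+1-4M\le0,\qquad Q''(\tau)=0,\qquad Q'''(\tau)\le0.
$$
This contradicts the crossing inequality.

On the interior of a nondegenerate support, $\Gamma(t)=t/\kappa$. By (8),
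$$
m=\frac{\mathbb EC_x^2}{2\,\mathbb EC^3}
$$
almost everywhere there, and hence everywhere by right continuity. Thus $m$ is continuous. If $m\in C^k$, then all polynomial expectations are $C^{k+1}$ by S1, and so is $m$. Induction gives smoothness, as in [16]. ∎

### S6. Proofs of the theorems

**Proof of Theorem 1.** Let $M$ be an equilibrium density. If $M\le1/4$, Proposition 5 shows that $\kappa\le60$ or $\kappa M\le27/4$. Consequently, Proposition 3 has the following two consequences.

- If $M\le1/4$ or $\kappa\le60$, then (4) has a solution satisfying (5).
- In all cases, a solution of (4) satisfying (5) gives the minimizer of $\mathcal P_M$.

In case (a), the second statement gives $\mu_M=\delta_q$. Equations (11) and (14) give (6), and substitution in (3) gives $A=A^{(RS)}$.

In case (b), the first statement gives $M>1/4$ and $\kappa>60$. The measure $\mu_M$ is not a point mass, since (9) and (10) would then imply (4) and (5). Proposition 6 gives the stated support and density.

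The minimum of $\mathcal P_M$ over measures with at most $K+1$ atoms is attained, by compactness and coercivity. By uniqueness of the minimizer, it exceeds $F(M)$. The $K$-step pressure therefore exceeds $F(M)+hM=A$. ∎

**Proof of Theorem 2.** We begin with (b). For $M\le1/2$ we have $\lambda_M\le0$, so $F'(M)>0$ by (11). By (14), every equilibrium density at $h\ge0$ exceeds $1/2$.

We claim that $F$ is strictly concave on $(1/2,1)$. Fix $M$ in this interval, with minimizer $(\lambda,\mu)$, and let $\mu^\varepsilon$ be the translate of $\mu$ by a small $\varepsilon$. Then $P_{\mu^\varepsilon}(0,\cdot)$ is the heat evolution of $P_\mu(t_0,\cdot)$ for time $t_0+\kappa\varepsilon$. For any $k$, the smooth function
$$
\varepsilon\mapsto\mathcal P_{M+\varepsilon}(\lambda+k\varepsilon,\mu^\varepsilon)
$$
touches $F(M+\varepsilon)$ from above at $\varepsilon=0$. Its second derivative there is
$$k^2C+k\kappa C_x+\tfrac{\kappa^2}4C_{xx}-2k,$$
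with $C$ and its derivatives evaluated at $(0,\lambda)$.

Since $\lambda>0$, we have $C_x\le0$. Choose $k=(1-\kappa C_x/2)/C$, so that $k\ge1/C$. By Lemma 1 the second derivative becomes
$$
\tfrac{\kappa^2}4C(\log C)_{xx}+\tfrac1C-2k\le-\tfrac1C<0.
$$
This proves strict concavity, and hence uniqueness of the equilibrium density.

A solution of (4)–(6) with $h\ge0$ has $\lambda>0$, and so $M>1/2$. By Proposition 3 it gives the minimizer at $M$. By (11), $F'(M)=-h$, so $M$ is the equilibrium density. Conversely, an RS equilibrium satisfies (4)–(6), by (9)–(11) and (14).

For (a), the excluded interval is given by Proposition 5. Since $F$ is bounded, equilibrium densities tend to $0$ as $h\to-\infty$. For $h\ge0$ they exceed $1/2$. Let $h_c$ be the supremum of the fields that admit an equilibrium density at most $1/4$.

The set of equilibrium pairs $(h,M)$ is closed. Hence $h_c<0$, and at $h_c$ there are equilibrium densities on both sides of the excluded interval. Both are subgradients of $A$ with respect to $h$, so $A$ is not differentiable there.

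For (c), suppose that an equilibrium density $M>1/4$ is RS. Then $\kappa/16\le\kappa q\le\kappa$, and (12) gives $\kappa\chi^2\le1$. By (6),
$$
\frac{|\lambda|}{\sqrt{\kappa q}}\le4\sqrt2\,|H|+2.
$$
For $\kappa\ge16$, the density of $\lambda+\sqrt{\kappa q}Z$ on $[-1,1]$ is therefore at least $c(H)/\sqrt\kappa$, with $c(H)>0$. The left side of (5) is then at least $c'(H)\sqrt\kappa$, with $c'(H)>0$. This is impossible for large $\beta$. ∎
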